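# A Worst-Case Width Barrier for Feature Kernel Distillation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature Kernel Distillation (FKD) trains a student to reproduce a teacher's pairwise feature correlations under the square loss. Its authors asked what other losses would achieve. We answer this in the worst case, for an unconstrained student of width $m$ that minimises the kernel term and is then given the best linear classifier. Suppose the teacher solves a task with margin $\gamma$. For the square loss, every local minimiser has error $O(1/(m\gamma^2))$. Our main result is a matching lower bound for all losses $|z|^p$ with $p\ge1$, and for a wider class containing the Huber loss. It holds at every width $m=4^k$ between $\gamma^{-2}$ and $c\gamma^{-4}$. At the same widths, every even convex loss vanishing only at zero has worst-case error $\Omega(1/(m^2\gamma^2))$. Guaranteeing error $\gamma^6$ with any such loss therefore takes width $\Omega(\gamma^{-4})$, and the best loss attains this up to a logarithm. A random projection of the teacher needs only $O(\gamma^{-2}\log(1/\gamma))$. We also construct two teachers that each distil without error into a student of their own width under the square loss, whereas their ensemble does not.

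## 1 INTRODUCTION & BACKGROUND

Relational distillation teaches a student how similar the teacher finds two inputs (Park et al., 2019; Tung & Mori, 2019). He & Ozay (2022) gave this idea a theoretical basis. They noted that the kernel of a network's last-layer features determines its regularised linear classifiers. In the multi-view model of Allen-Zhu & Li (2020), they showed that a kernel-matching update reduces test error, with a bound that improves with the number of teachers.

Their method, FKD, penalises
$$\mathbb E_{x,x'}\big[(\rho_S(x,x')-\rho_T(x,x'))^p\big],\qquad p=2,$$
where $\rho_S$ and $\rho_T$ are the cosine similarities of the student's and the teacher's features. The penalty needs neither equal widths nor shared labels, so it can compress a teacher and transfer it to new tasks. They leave the effect of other penalties to future work.

The student in their theorem has room for every attribute in the data. A narrower student must discard something, and the loss decides what. We ask how much accuracy FKD then guarantees, and how far a different loss could improve the guarantee.

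**Our contributions.** We determine the worst-case error of square-loss FKD up to a constant factor. We then show that changing the exponent gains at most a constant at power-of-four widths between $\gamma^{-2}$ and $c\gamma^{-4}$. In the same range, no convex loss makes the error super-polynomially small.

The obstacle is the objective itself. A far better student of the same width exists, and can be found without labels. On our examples, however, every global minimiser of the FKD penalty discards the feature that the task needs.

## 2 MOTIVATION: WHAT A NARROW STUDENT CAN RETAIN

Let $\mathcal X$ be a finite input set with a distribution of full support. A *teacher* is a map $t$ from $\mathcal X$ to unit vectors of any dimension. A *student of width $m$* is any map $s$ from $\mathcal X$ to unit vectors in $\mathbb R^m$. These are normalised last-layer features.

Primes denote evaluation at an independent input, so $\rho_T=\langle t,t'\rangle$ and $\rho_S=\langle s,s'\rangle$. The letters $c,C$ denote positive absolute constants.

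**Definition 1** (Losses). *A* convex loss *is an even convex function $\psi:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$. It is* regular *if $r\mapsto\psi(\sqrt r)$ is convex or concave on $[0,\infty)$. Its FKD penalty is*
$$\mathbb D_\psi(s)=\mathbb E\,\psi(\rho_S-\rho_T).$$

Every $|z|^p$ with $p\ge1$ is regular, as is the Huber loss.

**Definition 2** (Margin & error). *A task $y:\mathcal X\to\{\pm1\}$ has* margin $\gamma$ *if $y(\langle w,t\rangle+b)\ge\gamma$ on $\mathcal X$ for some unit vector $w$ and some $b\in\mathbb R$. The student's error is*
$$\operatorname{err}(s,y)=\min_{v,b}\ \mathbb P\big[y(\langle v,s\rangle+b)\le0\big].$$

Thus the student may use any features, sees the whole distribution, and receives the best last layer.

Random projections are known to preserve a given large-margin task (Arriaga & Vempala, 2006; Balcan et al., 2006). Standard tools show that one projection preserves all such tasks together. This is our benchmark.

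**Proposition 1.** *Let $\gamma,\varepsilon\in(0,1)$ and $m\ge C\gamma^{-2}\log(e/\varepsilon)$. Let $G$ be a standard Gaussian matrix with $m-1$ rows, and let $s$ be the normalisation of $(Gt,1)$. With probability at least $1/2$, every task of margin $\gamma$ has $\operatorname{err}(s,y)<\varepsilon$.*

One might expect a student optimised to resemble the teacher to do at least as well.

## 3 THEORETICAL ANALYSIS

We first state what FKD does guarantee. Proofs are in the appendix.

**Theorem 1** (Upper bounds). *Fix any teacher and any task of margin $\gamma$.*

*(a) For $\psi(z)=z^2$ and $m\ge3$, every local minimiser of $\mathbb D_\psi$ satisfies*
$$\operatorname{err}(s,y)\le\frac{3}{(m-2)\gamma^2}.$$

*(b) For $\psi(z)=|z|^p$ with $p\ge2$, every global minimiser satisfies*
$$\operatorname{err}(s,y)\le\Big(\frac{Cp}{m\gamma^4}\Big)^{p/4}.$$

Part (a) takes effect at width $\gamma^{-2}$ but decays slowly. Part (b) decays quickly for large $p$, but only from width $\gamma^{-4}$. Our main result shows that no convex loss combines the two advantages.

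**Theorem 2** (Lower bounds). *There is an absolute constant $c>0$ such that the following holds. Let $\psi$ be a convex loss, and let $m$ be a power of four with $\gamma^{-2}\le m\le c\gamma^{-4}$. There are an input distribution, a teacher and a task of margin $\gamma$ for which every width-$m$ global minimiser of $\mathbb D_\psi$ satisfies*

*(a) $\operatorname{err}(s,y)\ge c/(m\gamma^2)$, if $\psi$ is regular;*

*(b) $\operatorname{err}(s,y)\ge c/(m^2\gamma^2)$, in general.*

The constant does not depend on $\psi$, so the loss may be tuned to $m$ and $\gamma$. In part (a), the student gives identical features to inputs with opposite labels. A nonlinear classifier on $s$ would fail too.

Let $m_\psi(\gamma,\varepsilon)$ be the least width from which onward all global minimisers have error at most $\varepsilon$, for all distributions, teachers and tasks of margin $\gamma$.

**Corollary 1.** *Let $\gamma$ and $\varepsilon$ be smaller than a suitable absolute constant.*

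*(a) If $\varepsilon\ge\gamma^2$, the minimum of $m_\psi(\gamma,\varepsilon)$ over regular losses is $\Theta(1/(\gamma^2\varepsilon))$. The square loss attains this order.*

*(b) If $\varepsilon\le\gamma^2$, that minimum lies between $c\gamma^{-4}$ and $C\gamma^{-4}\log(1/\varepsilon)$. If $\varepsilon\le\gamma^6$, the same holds for the minimum over all convex losses.*

*Proof.* For the lower bounds, apply Theorem 2 at the largest power of four below $c'\gamma^{-2}\min\{\varepsilon^{-1},\gamma^{-2}\}$, for a small constant $c'$. For the upper bounds, apply Theorem 1, with $p=\log(1/\varepsilon)$ in part (b). ∎

*Proof outline for Theorem 2.* A fraction $\delta$ of the inputs come in *twins*, which the teacher separates by one feature of size about $\gamma$. The remaining inputs occupy the student's dimensions.

For losses that are flat near zero, we add private teacher features that force residuals of one fixed magnitude (App. B). For losses that are sharp near zero, a rank argument applies (App. C). An arbitrary convex loss is handled by sliding a parabola beneath it, and choosing the example according to the point of contact (App. D).

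> **Intuition: why twins merge**
>
> Separating twins improves the kernel only when *both* inputs are rare, which has probability $\delta^2$. It disturbs the kernel whenever *one* input is rare, which has probability about $\delta$. Under the square loss the gain is about $\delta^2\gamma^4$, and the cost is about $\delta\gamma^2/m$. So twins merge when $\delta\ll1/(m\gamma^2)$.
>
> A large exponent might seem to help, since it ignores small disturbances. Our teacher prevents this by making almost every pair carry a residual of order $\gamma^2$ already. The loss is then as sensitive to the disturbance as to the gain. Such residuals can be forced while $\gamma^2\ll1/\sqrt m$.

## 4 CONSEQUENCES FOR FKD IN PRACTICE

**Choice of exponent.** In the range of Theorem 2, the choice $p=2$ is worst-case optimal among regular losses, up to a constant. Beyond that range, no fixed exponent gives exponential decay. For small $\gamma$, the worst-case error is at least

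- $1/(192m\gamma^2)$ for $1\le p\le2$, at every $m\ge\gamma^{-2}$ (App. C);
- $c_p\gamma^{2-2p}m^{-p/2}$ for $p\ge2$, at every power of four $m\ge\gamma^{-4}$ (App. B.3).

**Ensemble teachers.** FKD represents an ensemble by its mean correlation kernel. Averaging raises the rank, and this can displace a feature on which all members agree.

**Proposition 2.** *Let $\psi(z)=z^2$, $\gamma\le1/4$ and $m\ge\gamma^{-2}$. There are an input distribution, a task, and two width-$m$ teachers with nonnegative features, each with margin $\gamma$, such that:*

- *for either teacher alone, every width-$m$ global minimiser has error zero;*
- *for their mean kernel, every width-$m$ global minimiser has error at least $1/(192m\gamma^2)$.*

*Both statements also hold if students are restricted to nonnegative features.*

At $\gamma=m^{-1/2}$, the second teacher raises the error from zero to a constant. So the benefit of larger ensembles in the multi-view model does not extend to all distributions.

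**Adding the label loss.** FKD is usually combined with a supervised loss. With a large distillation weight, our example survives even full supervision on the task itself.

**Proposition 3.** *For $\psi(z)=z^2$, Theorem 2(a) remains true for global minimisers of*
$$\min_{v,b}\Big\{\mathbb E\log\big(1+e^{-y(\langle v,s\rangle+b)}\big)+\tfrac{\lambda_W}{2}|v|^2\Big\}+\lambda_{\rm KD}\,\mathbb D_\psi(s),$$
*provided that $\lambda_W,\lambda_{\rm KD}>0$ and $\lambda_W\lambda_{\rm KD}\ge\gamma^{-2}$.*

## 5 RELATED WORK

**Limits of distillation.** Sarkar & Deka (2026) derive a critical student width from a capacity model of sparse features. Our bounds apply at widths where capacity is provably sufficient. Taherkhani et al. (2026) show that representations with equal cosine kernels can have different regression risks, because feature norms are left undetermined. In our examples the information is lost from the feature directions.

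**Kernel approximation & prediction.** Cortes et al. (2010) and Bach (2013) bound prediction error under low-rank kernel approximation. Cesa-Bianchi et al. (2015) give rank lower bounds for kernel ridge regression. Zhang et al. (2019) observe that Frobenius error can be a poor predictor of generalisation. Modell (2024) compares the entrywise errors of spectral truncation and random projection.

Without normalisation, square-loss FKD is kernel PCA. There the rate $1/(m\gamma^2)$ follows easily from the eigenvalue bound $\lambda_{m+1}\le1/m$, and we do not claim that observation. Spectral truncation no longer describes the minimisers once features are normalised or the loss is changed. We know of no earlier classification lower bound that covers all convex entrywise losses.

**Dimension reduction.** Preserving inner products to accuracy $\gamma^2$ can require dimension $\Omega(\gamma^{-4})$ (Larsen & Nelson, 2017). This does not imply Theorem 2, since Proposition 1 shows that classification does not need that accuracy.

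**Techniques.** Lemma 1 is reduced-convex-hull duality (Bennett & Bredensteiner, 2000). Averaging over tangent directions, as in App. A.3, is used by Mei et al. (2017). Certifying a configuration by a polynomial that touches the potential from below comes from energy minimisation on spheres (Cohn & Kumar, 2007).

## 6 CONCLUSION

In the worst case, minimising a convex entrywise kernel loss is an inefficient way to preserve a teacher's classifiers. To guarantee error $\gamma^6$, every such loss needs roughly the square of the width that a random projection needs.

**Limitations & future work.** Our teachers are constructed rather than trained, and we report no experiments. The lower bounds concern exact minimisers. Except in Proposition 2, features may have either sign, as with a linear projection head. Nothing here contradicts the multi-view theorem of He & Ozay.

Several questions remain open: the logarithm in Corollary 1(b), the sharp rate for irregular convex losses, and Theorem 2 at widths other than powers of four. Losses that are nonconvex or not entrywise, such as contrastive losses, may avoid the barrier.

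## REFERENCES

- Z. Allen-Zhu & Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816, 2020.
- R. Arriaga & S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 2006.
- F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.
- M.-F. Balcan, A. Blum & S. Vempala. Kernels as features. *Machine Learning*, 2006.
- K. Bennett & E. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.
- A. Calderbank, P. Cameron, W. Kantor & J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.*, 1997.
- N. Cesa-Bianchi, Y. Mansour & O. Shamir. On the complexity of learning with kernels. *COLT*, 2015.
- H. Cohn & A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 2007.
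- C. Cortes, M. Mohri & A. Talwalkar. On the impact of kernel approximation on learning accuracy. *AISTATS*, 2010.
- B. He & M. Ozay. Feature kernel distillation. *ICLR*, 2022.
- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
- K. G. Larsen & J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.
- S. Mei, T. Misiakiewicz, A. Montanari & R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- A. Modell. Entrywise error bounds for low-rank approximations of kernel matrices. arXiv:2405.14494, 2024.
- W. Park, D. Kim, Y. Lu & M. Cho. Relational knowledge distillation. *CVPR*, 2019.
- N. Sarkar & D. J. Deka. Geometric limits of knowledge distillation. arXiv:2604.04037, 2026.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
- F. Taherkhani, R. Zandie & F. Khodaee. Correspondence, not similarity: what transfers in relational distillation. arXiv:2612.36258, 2026.
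- F. Tung & G. Mori. Similarity-preserving knowledge distillation. *ICCV*, 2019.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. Zhang, A. May, T. Dao & C. Ré. Low-precision random Fourier features for memory-constrained kernel approximation. *AISTATS*, 2019.

# APPENDIX

Throughout, $\Delta=\rho_S-\rho_T$, so $|\Delta|\le2$. Global minimisers exist by compactness.

## A PROOFS OF THE UPPER BOUNDS

### A.1 A certificate of failure

**Lemma 1.** *Let $y$ have margin $\gamma$. Let $s$ be any feature map, not necessarily normalised, with $\operatorname{err}(s,y)\ge\varepsilon>0$. Then some $\alpha:\mathcal X\to\mathbb R$ satisfies*
$$\mathbb E|\alpha|=1,\qquad|\alpha|\le1/\varepsilon,\qquad\mathbb E[\alpha s]=0,\qquad|\mathbb E[\alpha t]|\ge\gamma.$$
*In particular, $\mathbb E[\alpha\alpha'\Delta]\le-\gamma^2$.*

*Proof.* Consider the compact convex set of vectors $\mathbb E[ay\,(s,1)]$ with $0\le a\le1/\varepsilon$ and $\mathbb Ea=1$. If it missed the origin, some $(v,b)$ would satisfy $\mathbb E[ay(\langle v,s\rangle+b)]>0$ for every such $a$. The normalised indicator of the error set of $(v,b)$ is an allowed $a$, and violates this inequality.

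So some $a$ gives the origin. Put $\alpha=ay$. Since $\mathbb E\alpha=0$, the teacher's classifier $(w,b)$ gives
$$\langle w,\mathbb E[\alpha t]\rangle=\mathbb E[ay(\langle w,t\rangle+b)]\ge\gamma.\qquad∎$$

### A.2 Proof of Proposition 1

Let $K=\{\mathbb E[\alpha t]:\mathbb E|\alpha|\le1,\ |\alpha|\le1/\varepsilon\}$, and let $\tau=\sqrt{2\log(1/\varepsilon)}$. For any vector $g$,
$$\sup_{k\in K}\langle g,k\rangle\le\tau+\varepsilon^{-1}\,\mathbb E_x(|\langle g,t\rangle|-\tau)_+ .$$
Averaging over a standard Gaussian $g$ bounds the Gaussian width:
$$w(K)\le\tau+\varepsilon^{-1}\int_\tau^\infty e^{-r^2/2}\,dr\le\tau+\sqrt{\pi/2}\le2\sqrt{\log(e/\varepsilon)}.$$

The $M^*$ bound (Vershynin, 2018, Theorem 9.4.2) states that $\mathbb E\operatorname{diam}(K\cap\ker G)\le Cw(K)/\sqrt{m-1}$. By Markov's inequality, this diameter is below $\gamma$ with probability at least $1/2$.

On that event, Lemma 1 applied to $Gt$ shows that $\operatorname{err}(Gt,y)<\varepsilon$ for all tasks of margin $\gamma$. Finally, $\langle(v,b),s\rangle$ has the sign of $\langle v,Gt\rangle+b$. ∎

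### A.3 Proof of Theorem 1

We may assume $\varepsilon=\operatorname{err}(s,y)>0$. Take $\alpha$ from Lemma 1.

**Part (a).** Put $\Sigma=\mathbb E[ss^\top]$, $\Gamma=\mathbb E[st^\top]$ and $\Lambda(x)=\mathbb E_{x'}[\Delta\rho_S]$. Stationarity on each sphere reads
$$\Sigma s-\Gamma t=\Lambda s.$$
Multiplying by $s^\top$ and averaging gives $\Sigma^2-\Gamma\Gamma^\top=\mathbb E[\Lambda ss^\top]$.

We claim that $\Lambda\ge0$. Suppose instead that its minimum is $-\beta<0$. Then $\Gamma\Gamma^\top\preceq\Sigma^2+\beta\Sigma$, so
$$\|(\Sigma+\beta I)^{-1}\Gamma\|_{\rm op}^2\le\|\Sigma(\Sigma+\beta I)^{-1}\|_{\rm op}<1.$$
At an input attaining the minimum, $s=(\Sigma+\beta I)^{-1}\Gamma t$. This contradicts $|s|=|t|=1$.

For a field $\zeta(x)\perp s(x)$, replace $s$ by $(s+\tau\zeta)/|s+\tau\zeta|$. The coefficient of $\tau^2$ in the penalty is
$$\mathbb E(\langle\zeta,s'\rangle+\langle s,\zeta'\rangle)^2+2\,\mathbb E[\Delta\langle\zeta,\zeta'\rangle]-2\,\mathbb E[\Lambda|\zeta|^2],$$
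and it is nonnegative at a local minimiser. Since $\Lambda\ge0$,
$$\mathbb E[\Delta\langle\zeta,\zeta'\rangle]+2\,\mathbb E\langle\zeta,s'\rangle^2\ge0.$$

Take $\zeta=\alpha(I-ss^\top)e_i$ and sum over $i\le m$. Using $\operatorname{tr}[(I-ss^\top)(I-s's'^\top)]=m-2+\rho_S^2$, we get
$$(m-2)\,\mathbb E[\alpha\alpha'\Delta]+\mathbb E[\alpha\alpha'\Delta\rho_S^2]+2\,\mathbb E\alpha^2\ge0.$$
The kernel $\rho_T\rho_S^2$ is positive semidefinite, so the middle term is at most $\mathbb E[\alpha\alpha'\rho_S^3]\le1$. Also $\mathbb E\alpha^2\le1/\varepsilon$. Hence $(m-2)\gamma^2\le3/\varepsilon$.

**Part (b).** Consider the comparison student $Gt/|Gt|$, where $G$ has $m$ rows and independent $N(0,1/m)$ entries. Fix two inputs and $0<r\le1/2$. By Bernstein's inequality, $|Gt|^2$, $|Gt'|^2$ and $\langle Gt,Gt'\rangle$ are within $r$ of their means, except with probability $Ce^{-cmr^2}$. When they are, the kernel error is at most $4r$.

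Integrating this tail shows that the expected penalty is at most $(Cp/m)^{p/2}$. A global minimiser therefore has $\|\Delta\|_p\le\sqrt{Cp/m}$. Hölder's inequality gives
$$\gamma^2\le\|\alpha\|_{p/(p-1)}^2\|\Delta\|_p\le\varepsilon^{-2/p}\sqrt{Cp/m}.\qquad∎$$

## B LOSSES THAT ARE FLAT NEAR ZERO

**Conventions for Apps. B–D.** Put $\eta=4\gamma^2$. Each input has a tag $\ell\in\{-1,0,1\}$, and the teacher's last coordinate is $\sqrt\eta\,\ell$. The label is $-1$ exactly when $\ell=-1$. Adding the bias $\gamma$ to that coordinate shows that the task has margin $\gamma$.

The hypothesis of Theorem 2 implies $\gamma^2\le c$ and $m\ge1/c$. So $\eta$, $m\eta^2$ and $1/m$ are all as small as we need.

### B.1 The construction

When $m$ is a power of four, $\mathbb R^m$ has orthonormal bases $U_0,\dots,U_{m/2}$ such that vectors from different bases have inner product $\pm1/\sqrt m$. This is the Kerdock construction (Calderbank et al., 1997).

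The inputs form blocks, each carrying a uniform distribution.

- Block $0$ has mass $\pi_0=\delta$. It consists of the pairs $(u,\ell)$ with $u\in\pm U_0$ and $\ell=\pm1$.
- Block $j\ge1$ has mass $\pi_j=2(1-\delta)/m$. It consists of the vectors $u\in\pm U_j$, with $\ell=0$.

Choose unit vectors $n(u)$ with $n(-u)=-n(u)$, mutually orthogonal for distinct lines $\{\pm u\}$. For $\eta\le\theta\le1$, define
$$t=\big(\sqrt{1-\theta}\,u,\ \sqrt{\theta-\eta\ell^2}\,n(u),\ \sqrt\eta\,\ell\big).$$

The *reference student* is $s_0=u$. It has kernel $\rho_0=\langle u,u'\rangle$ and ignores $\ell$. With $\nu=\theta/\sqrt m$, its residual is
$$\Delta_0=\rho_0-\rho_T=\begin{cases}\theta\rho_0=\pm\nu&\text{across different blocks},\\0&\text{within a block }j\ge1,\\\eta(\rho_0-\ell\ell')&\text{within block }0.\end{cases}$$

### B.2 The reference kernel is the unique optimum

Let $c_0=1/40$, and let $g$ be the right derivative of $\psi$ at $2\eta$. Write $\|\cdot\|$ for the $L^2$ norm over pairs of inputs.

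**Lemma 2.** *Suppose that $\kappa>0$ satisfies*
$$\psi(z)\ge\psi(\nu)+\kappa(z^2-\nu^2)\quad\text{for }|z|\le2.\tag{1}$$
*Suppose also that*
$$m\ge40,\qquad\eta\le\theta\le c_0,\qquad\delta\le c_0,\qquad m\delta\max\{\nu,\eta,g/\kappa\}\le c_0.$$
*Then every width-$m$ student satisfies*
$$\mathbb D_\psi(s)-\mathbb D_\psi(s_0)\ge\tfrac\kappa8\|\rho_S-\rho_0\|^2.$$
*Consequently, every global minimiser has $s(u,1)=s(u,-1)$ on block $0$, and has error at least $\delta/2$.*

*Proof.* Let $h=\rho_S-\rho_0=h_{\rm in}+h_{\rm out}$, split according to whether the two inputs share a block. Let $\mathcal E=\mathbb D_\psi(s)-\mathbb D_\psi(s_0)$.

**Step 1: regress $s$ on $u$.** On every block, $u$ has conditional second moment $I/m$. Put
$$R=m\,\mathbb E[su^\top],\qquad d=s-Ru,\qquad V=\mathbb E|d|^2=1-\|R\|_F^2/m.$$
Then $\mathbb E\rho_0^2=1/m$ and $\mathbb E[\rho_S\rho_0]=(1-V)/m$. Also $\mathbb E\rho_S^2=\|\mathbb E[ss^\top]\|_F^2\ge1/m$, because this $m\times m$ matrix has trace one. Therefore
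$$\mathbb E[\rho_0h]=-V/m,\qquad V\le\tfrac m2\|h\|^2.\tag{2}$$
The functions $m\,u_iu'_k$ are orthonormal, and $R^\top R-I=m^2\,\mathbb E[h\,uu'^\top]$. Bessel's inequality gives
$$\|R^\top R-I\|_F\le m\|h\|.\tag{3}$$

**Step 2: pairs in different blocks.** Within a block, $\rho_0\in\{0,\pm1\}$, so $\rho_0h\le0$ there. By (1) and (2), pairs in different blocks contribute to $\mathcal E$ at least
$$\kappa\,\mathbb E[h_{\rm out}^2+2\theta\rho_0h_{\rm out}]\ge\kappa\big(\|h_{\rm out}\|^2-\theta\|h\|^2\big).\tag{4}$$

**Step 3: distant students.** Within blocks, (1) gives
$$\psi(\Delta_0+h)-\psi(\Delta_0)\ge\kappa\big(h^2/2-\Delta_0^2-\nu^2\big)-\psi(\Delta_0).$$
We have $\sum_j\pi_j^2\le\delta^2+2/m$. On block $0$, $|\Delta_0|\le2\eta$ and $\psi(\Delta_0)\le2\eta g$. Adding (4),
$$\frac{\mathcal E}\kappa\ge\Big(\frac12-\theta\Big)\|h\|^2-\frac{2\theta^2}{m^2}-\delta^2\Big(\nu^2+4\eta^2+\frac{2\eta g}\kappa\Big)\ge\frac{\|h\|^2}4-\frac{9c_0^2}{m^2}.$$
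This proves the lemma when $m\|h\|\ge9c_0$. From now on, assume $m\|h\|\le9c_0$.

**Step 4: little of $h$ lies within blocks.** Every $\pi_j$ is at most $2c_0$. The matrix $\mathbb E[\mathbf 1_j\,ss^\top]$ has the same operator norm as the integral operator of $\rho_S$ restricted to block $j$. That norm is at most $\pi_j/m+\|h\|\le11c_0/m$. By (3), $\|R\|_{\rm op}^2\le2$.

Now write
$$h=\langle s,d'\rangle+\langle d,Ru'\rangle+u^\top(R^\top R-I)u'.$$
Square, integrate over each block, and sum. By (2) and (3),
$$\|h_{\rm in}\|^2\le3\Big(\frac{11c_0V}m+\frac{4c_0V}m+2c_0\|h\|^2\Big)\le30c_0\|h\|^2.\tag{5}$$

**Step 5: the gain within blocks is small.** Blocks $j\ge1$ contribute nonnegatively to $\mathcal E$, since $\Delta_0=0$ there.

On block $0$, convexity bounds the pointwise excess below by $Jh$, where $J=\operatorname{sign}(\Delta_0)\,\psi'_+(|\Delta_0|)$. Put $g_1=\psi'_+(\eta)\le g$. For inputs on different lines, $J=-g_1\ell\ell'$. For inputs on the same line, $|J+g_1\ell\ell'|\le2g$.

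Since $\mathbb E[\ell u]=0$, we have $\mathbb E[\ell\ell'h]=|\mathbb E[\ell d]|^2\le\delta V$. If $u'=\sigma u$ with $\sigma=\pm1$, then
$$|h|=\tfrac12|s-\sigma s'|^2=\tfrac12|d-\sigma d'|^2\le|d|^2+|d'|^2.$$
Each line in block $0$ has mass $\delta/m$. So block $0$ contributes at least
$$-g\delta V-4g\delta V/m\ge-g\delta m\|h\|^2\ge-c_0\kappa\|h\|^2.$$

Combining this with (4) and (5) gives $\mathcal E\ge\kappa(1-32c_0)\|h\|^2\ge\kappa\|h\|^2/8$. ∎

### B.3 Theorem 2(a) when $\psi(\sqrt{\cdot})$ is convex

Write $\psi(z)=F(z^2)$. Then (1) holds at every $\nu>0$, with $\kappa=F'_+(\nu^2)>0$.

Choose $\nu=2\eta$, so that $g/\kappa=4\eta$. Then $\theta=8\gamma^2\sqrt m$ lies in $[\eta,c_0]$. Lemma 2 applies with $\delta=c_0/(4m\eta)$, and gives error at least $1/(1280m\gamma^2)$. ∎

For the claim in Section 4 about $|z|^p$ with $p\ge2$, $m\ge\gamma^{-4}$ and small $\gamma$, choose $\theta=c_0$ instead. Then $\nu\le2\eta$ and $g/\kappa=2(2\eta)^{p-1}\nu^{2-p}\ge4\eta$. Lemma 2 applies with $\delta=c_0\kappa/(mg)$, which is a $p$-dependent constant times $\gamma^{2-2p}m^{-p/2}$.

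### B.4 Proof of Proposition 3

Use the example with $\nu=2\eta$ from App. B.3, for which $\kappa=1$. Let $L_0$ be the logistic loss of the best constant logit. At that logit, the derivative of the pointwise loss is $r=\mathbf 1\{y=-1\}-\delta/2$.

We have $\mathbb Er=0$ and $\mathbb Er^2\le\delta/2$. The symmetry $u\mapsto-u$ gives $\mathbb E[ru]=0$. By convexity and (2), the supervised term is at least
$$L_0-\frac{|\mathbb E[rd]|^2}{2\lambda_W}\ge L_0-\frac{\delta m}{8\lambda_W}\|h\|^2.$$
For $s_0$, the supervised term is at most $L_0$.

By Lemma 2, the full objective therefore exceeds its value at $s_0$ by at least $(\lambda_{\rm KD}-\delta m/\lambda_W)\|h\|^2/8$. The coefficient is positive, since $\delta m=1/(640\gamma^2)$. Every global minimiser thus has $h=0$. ∎

## C LOSSES THAT ARE SHARP NEAR ZERO

In this appendix $\psi(\sqrt\cdot)$ is concave, $\gamma\le1/4$, and $m\ge\gamma^{-2}$ is any integer. Set $\delta=1/(24m\eta)\le1/96$.

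### C.1 Separating twins costs a dimension

Take any *background* population of mass $1-\delta$, with teacher features $(u,0,0)$ for unit vectors $u\in\mathbb R^{m-1}$. Add two twins of mass $\delta/2$ each, with teacher features $(0,\sqrt{1-\eta},\pm\sqrt\eta)$.

The reference student maps the background to $(u,0)$ and both twins to $(0,1)$. Its penalty is $\delta^2\psi(2\eta)/2$. Write $\mathbb E_B$ for expectation conditional on the background.

**Lemma 3.** *Suppose a width-$m$ student has penalty at most $\delta^2\psi(2\eta)/2$ and gives the twins different features. Then some kernel $\tilde\rho$ of rank at most $m-2$ on the background satisfies*
$$\mathbb E_B|\tilde\rho-\rho_T|\le\frac1{2m}.$$
*For $\psi(z)=z^2$, the same bound holds in $L^2$.*

*Proof.* Put $\kappa=\psi(2\eta)/(4\eta^2)$. Concavity and monotonicity give
$$\psi(z)\ge\kappa\min\{z^2,4\eta^2\}.\tag{6}$$

Write the student's twin features as $a\pm d$, with $a\perp d$ and $r=|d|>0$. Their residual is $2\eta-2r^2$. Since $\psi$ is strictly increasing on $[0,\infty)$, the bound on the penalty forces $r^2\le2\eta\le1/2$. In particular, $|a|\ge r$.

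By (6), all other pairs together contribute at most
$$\tfrac{\delta^2}2\big(\psi(2\eta)-\psi(2\eta-2r^2)\big)\le4\delta^2\kappa\eta r^2.$$

Background pairs have mass at least $1/2$, so $\mathbb E_B\psi(\Delta)\le16\delta^2\kappa\eta^2$. Jensen's inequality and (6) give $\mathbb E_B|\Delta|\le4\delta\eta$.

Pairs containing exactly one twin contribute
$$\delta(1-\delta)\,\mathbb E_B\big[\psi(\langle a+d,s\rangle)+\psi(\langle a-d,s\rangle)\big]\ge\tfrac\delta2\,\mathbb E_B\,\psi\big(r(|f_1|+|f_2|)\big),$$
where $f_1=\langle a,s\rangle/|a|$ and $f_2=\langle d,s\rangle/r$. The last expectation is thus at most $8\delta\kappa\eta r^2<4\kappa\eta^2$. Jensen's inequality and (6) give
$$(\mathbb E_B|f_1|)^2+(\mathbb E_B|f_2|)^2\le8\delta\eta.$$

The kernel $\tilde\rho=\rho_S-f_1f_1'-f_2f_2'$ has rank at most $m-2$. Its $L^1$ distance from $\rho_T$ is at most $12\delta\eta=1/(2m)$.

For the square loss, $\kappa=1$. The same two estimates then give $\mathbb E_B\Delta^2\le(4\delta\eta)^2$ and $\mathbb E_B[f_1^2+f_2^2]\le8\delta\eta$ directly, which yields the $L^2$ bound. ∎

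If no such $\tilde\rho$ exists, every global minimiser merges the twins. Its error is then at least $\delta/2=1/(192m\gamma^2)$.

### C.2 Theorem 2(a) when $\psi(\sqrt\cdot)$ is concave

Let the background be uniform on $\{\pm k^{-1/2}\}^k$, with $k=m-1$. The following lemma rules out $\tilde\rho$ and completes the proof.

**Lemma 4.** *Every kernel $\tilde\rho$ of rank less than $k$ on this cube satisfies $\mathbb E|\tilde\rho(u,u')-\langle u,u'\rangle|\ge1/(2k)$.*

*Proof.* We use two classical facts.

- If $U,W$ are subspaces of a finite-dimensional normed space and $\dim U>\dim W$, then some nonzero $f\in U$ has $\operatorname{dist}(f,W)=\|f\|$. This is the Krein–Krasnosel'skii–Milman lemma (Kato, 1966, Lemma IV.2.3).
- For every $w$, $\mathbb E|\langle w,u\rangle|\ge|w|/\sqrt{2k}$ (Szarek, 1976).

Apply the first fact in $L^1$, with $U$ the linear functions and $W$ the row space of $\tilde\rho$. Scale the resulting function so that $f=\langle w,\cdot\rangle$ with $|w|=1$.

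By Hahn–Banach, some $\phi$ with $|\phi|\le1$ annihilates $W$ and has $\mathbb E[\phi f]=\|f\|_1$. So $v=\mathbb E[\phi u]$ satisfies $|v|\ge1/\sqrt{2k}$. Testing each row against $\phi$ gives
$$\mathbb E|\tilde\rho(u,u')-\langle u,u'\rangle|\ge\mathbb E|\langle u,v\rangle|\ge\frac1{2k}.\qquad∎$$

### C.3 Proof of Proposition 2

Use $m-1$ equally likely background inputs. Each teacher spends two coordinates on the twins, giving them nonnegative unit vectors with inner product $1-2\eta$. Up to a rotation, these are the twin features of App. C.1, so each teacher has margin $\gamma$.

Each teacher encodes the background by one-hot vectors in its other $m-2$ coordinates. The first gives inputs $1,2$ a common coordinate, and the second does so for inputs $3,4$. All other background inputs have their own coordinate.

For either teacher alone, zero penalty is attainable. Every global minimiser is then an isometric copy of that teacher, and has error zero.

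On the background, the mean kernel is the identity matrix with additional entries $1/2$ for the pairs $\{1,2\}$ and $\{3,4\}$. It has nonnegative unit features in $\mathbb R^{m-1}$, so App. C.1 applies with a nonnegative reference student.

The least eigenvalue of this matrix is $1/2$. By the Eckart–Young theorem, every kernel of rank at most $m-2$ is at $L^2$ distance at least $1/(2(m-1))>1/(2m)$ from it. By Lemma 3, any student whose penalty is at most the reference penalty merges the twins. This covers both unrestricted and nonnegative minimisers. ∎

## D ARBITRARY CONVEX LOSSES: PROOF OF THEOREM 2(b)

Put $\nu_0=c_0/\sqrt m$ and $\kappa=\psi(\nu_0)/(2\nu_0)$. For small $c$ we have $4\eta\le\nu_0$. Convexity gives
$$\psi(z)\ge2\kappa z\ge\kappa z^2\ \text{ on }[\nu_0,2],\qquad\psi(2\eta)\le4\kappa\eta,\qquad\psi'_+(2\eta)\le4\kappa.$$
Hence $\psi(z)-\kappa z^2$ attains its minimum over $[0,2]$ at some $\nu\in[0,\nu_0]$. Inequality (1) holds for this $\nu$.

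**Case 1: $\nu\sqrt m\ge\eta$.** Lemma 2 applies with $\theta=\nu\sqrt m$ and $\delta=c_0/(4m)$. The error is at least $c_0/(8m)$. This suffices, because $m\gamma^2\ge1$.

**Case 2: $\nu\sqrt m<\eta$.** Now (1) implies
$$z^2\le\psi(z)/\kappa+\eta^2/m\quad\text{for }|z|\le2.\tag{7}$$
Such a loss may let twins separate slightly. We hide that separation by spreading the twins over all directions.

*The construction.* Set $\delta=10^{-6}/(m^2\eta)$. There are $m$ *anchor* inputs $x_1,\dots,x_m$, with $t(x_j)=(e_j,0)\in\mathbb R^{m+1}$. The first $m-1$ share mass $1-2\delta$ equally, and $x_m$ has mass $\delta$.

The remaining mass $\delta$ is uniform on the set $A$ of triples $(u,\sigma,\ell)$, where $u\in\{\pm(m-1)^{-1/2}\}^{m-1}$ and $\sigma,\ell\in\{\pm1\}$. On $A$, put
$$t=(\bar t,\sqrt\eta\,\ell),\qquad\bar t=\big(u/\sqrt2,\ \sigma\sqrt{1/2-\eta}\big).$$

The reference student maps $x_j$ to $e_j$, and maps $(u,\sigma,\ell)$ to $(u,\sigma)/\sqrt2$. Its residual vanishes outside $(A\cup\{x_m\})^2$, and has magnitude at most $2\eta$ there. Every global minimiser $s$ therefore has penalty at most $16\delta^2\kappa\eta$.

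*The student is close to $\bar t$.* Let $M$ be the $m\times m$ matrix with rows $s(x_j)^\top$. On $A$ we have $Ms=\bar t+\xi$, where $\xi_j(x)=\Delta(x,x_j)$.

Ordered pairs joining $A$ to the first $m-1$ anchors have mass at least $\delta$. Those joining $A$ to $x_m$ have mass $2\delta^2$. Writing $\mathbb E_A$ for expectation conditional on $A$, inequality (7) gives
$$\mathbb E_A|\xi_{<m}|^2\le16m\delta\eta+\eta^2,\qquad\mathbb E_A\,\xi_m^2\le9\eta.$$

*Every classifier fails.* Fix $(v,b)\ne0$. Put $q=\langle v,Ms\rangle+b$ and $q_0=\langle v,\bar t\rangle+b$. The function $q_0$ does not depend on $\ell$, and
$$N^2:=\mathbb E_A\,q_0^2\ge\frac{|v_{<m}|^2}{2m}+\frac{v_m^2}4+b^2>0.$$
For small $c$,
$$\mathbb E_A(q-q_0)^2\le N^2\max\{64m^2\delta\eta+4m\eta^2,\ 72\eta\}\le10^{-4}N^2.$$

Since $q_0$ is a constant plus a Rademacher sum, $\mathbb E_A\,q_0^4\le3N^4$. By the Paley–Zygmund inequality, $|q_0|\ge N/2$ for at least $3/16$ of the pairs $(u,\sigma)$. By Markov's inequality, at most a fraction $8\cdot10^{-4}$ of these pairs have $|q-q_0|\ge N/2$ for either value of $\ell$, where the fraction is taken over all $(u,\sigma)$.

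So for at least $1/6$ of all pairs $(u,\sigma)$, both twins receive the same strict sign under $q$. The classifier $q$ therefore has error at least $\delta/12$.

Taking $b=0$ also shows that $M^\top v\ne0$ whenever $v\ne0$. Thus $M$ is invertible, and every nonzero affine classifier on $s$ has the form $q$. The zero classifier has error one. We conclude that
$$\operatorname{err}(s,y)\ge\frac{\delta}{12}\ge\frac{c}{m^2\gamma^2}.\qquad∎$$
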